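# The Cost of the Max-Norm Stopping Test in Second-Order Methods for $\ell_1$-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthant-based method of Keskar, Nocedal, Öztoprak and Wächter runs conjugate gradients (CG) until the max-norm of the residual has dropped by a factor $\eta$. We study the worst-case number of Hessian-vector products that this test requires in exact arithmetic. Let the dimension $n$ and a conditioning parameter $\kappa$ tend to infinity, with $\eta\le1/2$ and $\kappa\ln(1/\eta)=n^{o(1)}$. If $\kappa$ bounds the condition number, the cost is asymptotically $\sqrt\kappa/2$ times the *arithmetic* mean of $\ln(1/\eta)$ and $\ln(n/\eta)$, even for randomized methods, and CG attains it. If the Hessian is diagonally dominant, $\kappa$ is the ratio of its Gershgorin bounds, and $\ln n=o(\kappa\ln(1/\eta))$, the cost for deterministic methods is asymptotically $\sqrt\kappa/2$ times the *geometric* mean. An averaged Chebyshev iteration attains this bound, while CG still needs the arithmetic mean. For fixed $\kappa$ and $\eta$ and all large $n$, Richardson's iteration is exactly optimal on the diagonally dominant class, even among randomized methods.

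**AMS Subject Classification:** 65F10; 65K05; 68Q17; 90C25

## 1. Introduction

Orthant-based methods minimize

$$\phi(x)=f(x)+\mu\|x\|_1,$$

with $f$ smooth and convex, by solving a sequence of Newton systems $Hx=b$. Here $H$ is the Hessian of $f$ and $-b$ is the minimum norm subgradient of $\phi$, both restricted to the $n$ free variables. The OBA method of Keskar, Nocedal, Öztoprak and Wächter [7] solves one such system in each pass of its corrective cycle. It applies CG and accepts the first iterate for which

$$\|b-Hx\|_\infty\le\eta\,\|b\|_\infty,\tag{1}$$

with $\eta=0.1$. Every positive definite system can arise in this way: take a quadratic $f$ with Hessian $H$ whose gradient is $-b-\mu\mathbf 1$ at a point with positive entries.

In [7, Section 4.3], the choice of CG is supported by its optimality among Krylov methods. That section also asks how diagonal dominance affects the relative merits of inner solvers, and reports no clear pattern. The optimality of CG, however, refers to the energy norm. In this paper we ask how much work any other solver could save under the test (1).

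The answer depends on diagonal dominance. In the asymptotic regime described in the abstract, the worst-case numbers of products are as follows, up to a factor $1+o(1)$.

| Hessian | CG | Best deterministic method |
|---|---|---|
| general | $\frac{\sqrt\kappa}{2}\cdot\frac{\ln(1/\eta)+\ln(n/\eta)}{2}$ | $\frac{\sqrt\kappa}{2}\cdot\frac{\ln(1/\eta)+\ln(n/\eta)}{2}$ |
| diagonally dominant | $\frac{\sqrt\kappa}{2}\cdot\frac{\ln(1/\eta)+\ln(n/\eta)}{2}$ | $\frac{\sqrt\kappa}{2}\sqrt{\ln(1/\eta)\,\ln(n/\eta)}$ |

Thus the inner solver of [7] cannot be improved to leading order in general. For diagonally dominant Hessians and $\eta=0.1$, it can be improved by a factor asymptotic to $\frac12\sqrt{\log_{10}n}$, and no deterministic method gains more. The lower bounds allow arbitrary queries, inside or outside the Krylov space.

The closest lower bounds that we know concern Euclidean measures of error. They are due to Nemirovsky [10] for deterministic methods, and to Dereziński, Epperly and Meyer [5] and Shamir [14] for randomized ones. For positive definite systems the resulting order is $\sqrt\kappa\ln(1/\eta)$, with no growth in $n$. The first row of the table follows by embedding an instance of this kind in a few coordinates. The second row is our main contribution. It needs different arguments, because rotations destroy diagonal dominance.

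In the max-norm, Goyal and Grand-Clément [6] showed that methods obeying a span condition cannot improve the rate of value iteration. Their example is a nonreversible chain, and they obtain acceleration for reversible chains. We show that symmetry gives no acceleration of (1) uniformly in the dimension, even without a span condition and with randomization.

On the algorithmic side, the Chebyshev expansion of a monomial was applied to Markov chains by Carne [3], and its truncation is a known way to accelerate matrix powers; see Sachdeva and Vishnoi [12]. Combined with $\|\cdot\|_\infty\le\sqrt n\|\cdot\|_2$, that technique gives the right order in the second row for fixed $\eta$, with a constant too large by $\sqrt2$. We reach the optimal constant through a max-norm estimate for Chebyshev polynomials of symmetric matrices (Lemma A.1).

Section 2 introduces the model and the new solver. Section 3 states the lower bounds, Section 4 treats CG, and Section 5 contains final remarks. The proofs are in the two appendices.

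## 2. The Proposed Algorithm

Let $\kappa>1$ and $\gamma=(\kappa-1)/(\kappa+1)$. We consider two classes of real $n\times n$ matrices,

$$\mathcal S=\{H=H^\top:\|I-H\|_2\le\gamma\},\qquad \mathcal G=\{H=H^\top:\|I-H\|_\infty\le\gamma\},$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. Up to a scalar factor, $\mathcal S$ consists of the positive definite matrices with condition number at most $\kappa$. Likewise, $\mathcal G\subset\mathcal S$ consists of those whose Gershgorin intervals all lie in some $[\lambda,\kappa\lambda]$ with $\lambda>0$.

A *method* knows $n,\kappa,\eta$ and $b$. It chooses vectors $z_i$ adaptively, receives the products $Hz_i$, and returns any vector $x$. Its rules are Borel measurable, and all other computation is free. For a class $\mathcal C$, we define three counts:

- $N(\mathcal C)$ is the least number of products with which a deterministic method achieves (1) for every $H\in\mathcal C$ and every $b$.
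- $N_{\rm ran}(\mathcal C)$ is the same for randomized methods that succeed with probability at least $1/2$ on each instance.
- $N_{\rm CG}(\mathcal C)$ is the worst-case index of the first CG iterate that satisfies (1), starting from zero.

Clearly $N_{\rm ran}\le N\le N_{\rm CG}$. We write

$$\ell=\ln(1/\eta),\qquad \nu=\tfrac12\ln n,\qquad \rho=\ln(1/\gamma)\ge2/\kappa.$$

**Assumption 2.1.** As $n\to\infty$, the parameters $\kappa=\kappa_n$ and $\eta=\eta_n\in(0,1/2]$ satisfy $\kappa\to\infty$ and $\kappa\ell=n^{o(1)}$.

The cost on $\mathcal G$ is governed by the solution $t_*>0$ of

$$\gamma\cosh\frac{\nu+\ell}{t_*}=\cosh\frac{\nu}{t_*}.\tag{2}$$

Setting $v=\nu/t_*$ and $w=(\nu+\ell)/t_*$, we can write (2) as

$$\rho=\int_v^w\tanh y\,dy=\frac1{t_*}\int_\nu^{\nu+\ell}\tanh\frac y{t_*}\,dy.\tag{3}$$

The last expression decreases strictly from $\infty$ to $0$ as a function of $t_*$, so $t_*$ is well defined. Moreover,

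$$\frac\ell\rho\tanh v\le t_*\le\frac\ell\rho\tanh w\le\frac{\kappa\ell}2.\tag{4}$$

Under Assumption 2.1 it follows that $t_*\to\infty$ and $t_*=n^{o(1)}$.

The algorithm runs the Chebyshev iteration for the interval with center $1$ and radius $\gamma/\cosh v$, which is shorter than the interval known to contain the spectrum. Such a choice is familiar for nonsymmetric matrices whose spectrum fills an ellipse [9]. Here it prevents the residual from accumulating in a few coordinates. The iterates are then averaged.

> **Algorithm 1. Averaged Chebyshev Iteration**
>
> 1. Given $\delta\in(0,1)$, set $k=\lceil(1+2\delta)t_*\coth v\rceil$ and $t=\lfloor(1+3\delta)t_*\rfloor+1$.
> 2. Set $x_0=0$ and $x_1=b$. For $j=1,\dots,t-1$, compute
> $$x_{j+1}=x_{j-1}+\frac{2\cosh w\,\cosh jw}{\cosh (j+1)w}\,\bigl(x_j+b-Hx_j-x_{j-1}\bigr).$$
> 3. Let $\beta_j$ be the probability that $k$ independent fair signs sum to $j$. Return
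> $$x=\frac{\sum_{|j|\le t}\beta_j\cosh(jw)\,x_{|j|}}{\sum_{|j|\le t}\beta_j\cosh(jw)}.$$

The method stores a fixed number of vectors and forms no inner products. Appendix A proves the following guarantee.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and that $v\le1$. For each fixed $\delta\in(0,1)$ and all large $n$, Algorithm 1 achieves (1) for every $H\in\mathcal G$ and every $b$, using at most $(1+3\delta)t_*$ products.*

When $v>1$ we use Richardson's iteration $x_{j+1}=x_j+b-Hx_j$ with $x_1=b$, which is Jacobi's method if $H$ has unit diagonal. Its residual is $(I-H)^jb$. Hence, for all values of the parameters,

$$N(\mathcal G)\le\lceil\ell/\rho\rceil-1\le t_*\coth v.\tag{5}$$

## 3. Lower Bounds

We state three results, which are proved in Appendix B.

### 3.1 Diagonally Dominant Hessians

The hard matrix couples a chain of blocks whose sizes decrease geometrically, and $b$ is supported on the largest block. Each product lets the method advance by one block. As the residual moves down the chain it is carried by fewer coordinates, which offsets much of the decrease in its Euclidean norm.

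**Theorem 3.1.** *Under Assumption 2.1,*

$$(1-o(1))\,t_*\le N(\mathcal G)\le(1+o(1))\,c_v\,t_*,$$

*where $c_v=1$ if $v\le1$, and $c_v=\coth v<1.32$ otherwise. If in addition $\ln n=o(\kappa\ell)$, then*

$$N(\mathcal G)\sim\frac{\sqrt\kappa}{2}\sqrt{\ln(1/\eta)\,\ln(n/\eta)}.\tag{6}$$

For example, (6) applies with $\eta=0.1$ and $\kappa=(\ln n)^2$.

### 3.2 The High-Dimensional Limit

A single bad coordinate makes (1) fail. A small probability of failure can therefore be amplified by placing many independent problems side by side. This leads to an exact count.

**Theorem 3.2.** *Fix $\kappa>1$ and $\eta\in(0,1)$. For all sufficiently large $n$,*

$$N_{\rm ran}(\mathcal G)=N(\mathcal G)=\lceil\ell/\rho\rceil-1.$$

Since $\rho\sim2/\kappa$ for large $\kappa$, a guarantee on $\mathcal G$ that does not involve $n$ must grow linearly in $\kappa$.

### 3.3 General Hessians

Without diagonal dominance, the residual can be moved into a very small block in one step. That block must then be solved to high relative accuracy.

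**Theorem 3.3.** *Under Assumption 2.1,*

$$N_{\rm ran}(\mathcal S)\sim N(\mathcal S)\sim N_{\rm CG}(\mathcal S)\sim\frac{\sqrt\kappa}{2}\cdot\frac{\ln(1/\eta)+\ln(n/\eta)}2 .$$

## 4. Conjugate Gradients and Diagonal Dominance

CG chooses its polynomial from sums over all coordinates. It can therefore neglect a small block until the rest of the system has been solved far more accurately than (1) demands. Diagonal dominance does not prevent this, as we prove in Appendix B.

**Theorem 4.1.** *Under Assumption 2.1, $N_{\rm CG}(\mathcal G)\sim N_{\rm CG}(\mathcal S)$. The lower bound holds for block diagonal matrices with unit diagonal and blocks of order at most two.*

Jacobi preconditioning has no effect on these examples.

In [7], diagonal dominance is measured by

$$\mathcal D(H)=\frac{\max_i\|He_i\|_2}{\max_i|H_{ii}|}\ge1.$$

This quantity does not detect the difference between our two classes. Given $H\in\mathcal S$, append an uncoupled variable with diagonal entry $1+\gamma$ and right-hand side zero. The new matrix is still in $\mathcal S$, has $\mathcal D=1$, and is no easier to solve. Theorem 3.3 therefore holds even among matrices with the best possible value of $\mathcal D$.

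## 5. Final Remarks

We have determined, in the stated regimes, how far the inner solver of [7] can be improved under its own stopping test. CG is asymptotically optimal when only the condition number is bounded, and it loses an unbounded factor under diagonal dominance.

The results concern the worst-case cost of one subproblem in exact arithmetic. They do not predict the running time of the outer iteration on particular data. We have not determined $N_{\rm ran}(\mathcal G)$ in the regime of (6), nor whether the factor $\coth v$ in Theorem 3.1 can be removed when $v>1$.

## Appendix A. Convergence Analysis

Let $T_j$ be the Chebyshev polynomial defined by $T_j(\cosh\zeta)=\cosh j\zeta$. If $A$ is symmetric and $\|A\|_\infty\le\cosh v$, comparison with the Euclidean norm gives $\|T_j(A)\|_\infty\le\sqrt n\,e^{jv}$. The next lemma replaces $\sqrt n$ by $18j$ as soon as $e^{jv}\ge\sqrt n$.

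The proof bounds a numerical range in $\ell_p$ through a two-point inequality, a technique used for symmetric semigroups in [8]. We let $p$ vary along a contour of integration.

**Lemma A.1.** *Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|_\infty\le\cosh v$, where $0<v\le1$. If $j$ is an integer with $jv\ge\max\{1,\frac12\ln n\}$, then*

$$\|T_j(A)\|_\infty\le18\,j\,e^{jv}.$$

*Proof.* **Step 1: the path.** For $0<a\le v$ put

$$\Phi(a)=v\tanh v\,\frac{\sinh2a}{2a}-\sinh^2a .$$

Then $\Phi(0+)=v\tanh v<1$ and $\Phi(v)=0$. The inequality $y\cosh y-\sinh y\le\frac13y^2\sinh y$ for $y\ge0$ gives

$$\Phi'(a)\le(\tfrac23v\tanh v-1)\sinh2a<0.$$

Thus $\sin^2\psi(a)=\Phi(a)$ defines a continuous decreasing function $\psi:[0,v]\to[0,\pi/2)$.

Let $\Gamma$ be the path that follows $\zeta=a+\mathrm i\psi(a)$ from $a=v$ to $a=0$, and then the imaginary axis up to $\mathrm i\pi/2$. By monotonicity its length is at most $1+\pi/2$. At every point $\zeta=a+\mathrm i\psi$ of $\Gamma$,

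$$|\sinh\zeta|^2=\sinh^2a+\sin^2\psi\ge v\tanh v\ge\tfrac34v^2 .$$

Since $|\cosh\zeta|^2\le1+|\sinh\zeta|^2$, we obtain

$$|\coth\zeta|\le2/v\le2j.\tag{A1}$$

**Step 2: a two-point inequality.** Fix $\zeta=a+\mathrm i\psi\in\Gamma$ with $0<a<v$, and set

$$\alpha=a/v,\qquad p=\frac2{1-\alpha},\qquad Z=\sinh\zeta,\qquad \Lambda=\sinh a\cosh a .$$

We claim that, for all real $u$,

$$\cos^2\psi\,\frac{\cosh^2\alpha u}{\cosh^2a}+\sin^2\psi\,\frac{\sinh^2\alpha u}{\sinh^2a}\le\frac{\cosh^2u}{\cosh^2v}.\tag{A2}$$

Both sides equal one at $u=v$. Their derivatives also agree there, because the definition of $\psi$ is equivalent to

$$\alpha(\cos^2\psi\tanh a+\sin^2\psi\coth a)=\tanh v.$$

As a function of $\cosh2u$, the right side of (A2) is affine. The left side is concave, since the derivative of $\cosh2\alpha u$ with respect to $\cosh2u$ is $\alpha\sinh(2\alpha u)/\sinh(2u)$, which decreases for $u>0$. This proves (A2).

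Now $Z=\sinh a\cos\psi+\mathrm i\cosh a\sin\psi$. By Cauchy–Schwarz and (A2), for all real $u$ and $\chi$,

$$\bigl|\operatorname{Re}\bigl(\bar Z\cosh(\alpha u-\mathrm i\chi)\bigr)\bigr|\le\Lambda\,\frac{\cosh u}{\cosh v}.$$

For $y\in\mathbb C$ write $y^\#=\bar y|y|^{p-2}$. If $|y_1y_2|=1$ and $y_1/y_2=e^{2u/p+\mathrm i\chi}$, then

$$y_1^\#y_2+y_2^\#y_1=2\cosh(\alpha u-\mathrm i\chi),\qquad |y_1|^p+|y_2|^p=2\cosh u.$$

By homogeneity and continuity, all $y_1,y_2\in\mathbb C$ therefore satisfy

$$\bigl|\operatorname{Re}\bigl(\bar Z(y_1^\#y_2+y_2^\#y_1)\bigr)\bigr|\le\frac{\Lambda}{\cosh v}\bigl(|y_1|^p+|y_2|^p\bigr).\tag{A3}$$

**Step 3: the resolvent.** Let $y\in\mathbb C^n$ with $\|y\|_p=1$. Symmetry of $A$ and (A3) give

$$\operatorname{Re}\Bigl(\bar Z\sum_{i,l}A_{il}\,y_i^\#y_l\Bigr)\le\frac{\Lambda}{2\cosh v}\sum_{i,l}|A_{il}|\bigl(|y_i|^p+|y_l|^p\bigr)\le\Lambda .$$

Put $h=1/j$ and $z=\cosh(\zeta+h)$. The addition formula shows that $\operatorname{Re}(\bar Zz)=\Lambda\cosh h+|Z|^2\sinh h$. The vector $y^\#$ has dual norm one and $\sum_iy_i^\#y_i=1$. Hölder's inequality then yields

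$$\|(zI-A)y\|_p\ge\frac{\operatorname{Re}(\bar Zz)-\Lambda}{|Z|}\ge|Z|\sinh h .$$

The same bound holds with $p=2$ on the part of $\Gamma$ where $a=0$, because there $\operatorname{Im}z=|Z|\sinh h$. Passing to the max-norm costs a factor $n^{1/p}\le e^{j(v-a)}$, so

$$\|(zI-A)^{-1}\|_\infty\le\frac{e^{j(v-a)}}{|\sinh\zeta|\sinh h}.\tag{A4}$$

By continuity, (A4) also holds at $\zeta=v$.

**Step 4: integration.** As $\zeta$ traverses $\Gamma$, the point $z$ moves in the first quadrant from $\cosh(v+h)$ to $\mathrm i\sinh h$, meeting the real axis only at its start. Reflection in both axes gives a closed curve that winds once around $[-\cosh v,\cosh v]$, and hence around the spectrum of $A$. Since $A$ is real and $-A$ satisfies the same hypotheses, (A4) holds on all four pieces.

On this curve $|T_j(z)|\le e^{ja+1}$. By (A1),

$$\frac{|dz|}{|\sinh\zeta|\sinh h}\le(\coth h+|\coth\zeta|)\,|d\zeta|\le4j\,|d\zeta| .$$

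Cauchy's formula now gives

$$\|T_j(A)\|_\infty\le\frac4{2\pi}\Bigl(1+\frac\pi2\Bigr)4j\,e^{jv+1}\le18\,j\,e^{jv}.\qquad\square$$

**Proof of Theorem 2.2.** Let $c=\cosh v$ and $A=\cosh w\,(I-H)$. By (2), $\|A\|_\infty\le c$. The Chebyshev recurrence shows that $b-Hx_j=T_j(A)b/\cosh jw$. The output therefore satisfies

$$b-Hx=\frac{Q(A)\,b}{Q(\cosh w)},\qquad Q(z)=\sum_{|j|\le t}\beta_jT_{|j|}(z)=z^k-\sum_{|j|>t}\beta_jT_{|j|}(z).$$

The last identity is the binomial expansion of $\cosh^k\zeta$.

Let $X$ be a sum of $k$ independent signs with mean $\tanh v$, so that $\Pr(X=j)=\beta_je^{jv}/c^k$. Its mean lies between $(1+2\delta)t_*$ and $(1+2\delta)t_*+1$. For large $n$ we have $t_*\ge\nu\ge1$, and so

$$k\le4t_*\coth v\le\frac{16\,t_*^2}{3\nu}=n^{o(1)}.$$

By Hoeffding's inequality,

$$\varepsilon:=\Pr\bigl(|X-\mathbb EX|>\delta t_*\bigr)\le2e^{-\delta^2t_*^2/(2k)}\le2n^{-\delta^2/22}.$$

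Outside this event, $(1+\delta)t_*\le X\le t$.

Lemma A.1 applies whenever $t<|j|\le k$, and gives $\|T_{|j|}(A)\|_\infty\le36k\cosh jv$. Using $\beta_j=\beta_{-j}$, we get

$$\|Q(A)\|_\infty\le c^k\bigl(1+36k\Pr(|X|>t)\bigr)\le c^k(1+36k\varepsilon).$$

Since $w-v=\ell/t_*$, we also have

$$Q(\cosh w)=c^k\,\mathbb E\bigl[e^{(w-v)X}\mathbf 1_{|X|\le t}\bigr]\ge c^k(1-\varepsilon)\,\eta^{-1-\delta}.$$

The relative residual is thus at most $(1+o(1))\eta^{1+\delta}$. This is below $\eta$ for large $n$, because $\eta^\delta\le2^{-\delta}$. The algorithm uses $t-1\le(1+3\delta)t_*$ products. $\square$

## Appendix B. Analysis of the Examples

### B.1 The Chain of Blocks

Chains with geometric weights are the known examples of fast reversible random walks [1, 15]. We combine such a chain with a resisting oracle, as in [10]. To retain diagonal dominance, the oracle uses vertices of a section of the cube in place of arbitrary orthogonal directions. This device comes from discrepancy theory [2].

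**Lemma B.1.** *Let $t\ge1$ be an integer and let $v,d,\xi>0$. There are a dimension $n_0$ with*

$$t\le n_0\le(1+\xi)^2\,\frac t\xi\,\Bigl(t+1+\frac1d\Bigr)e^{2vt},$$

*a nonzero $b\in\{0,1\}^{n_0}$, and a Borel rule assigning a symmetric matrix $E$ to each sequence $z_1,\dots,z_t\in\mathbb R^{n_0}$, such that:*

*(a) $Ez_i$ depends only on $z_1,\dots,z_i$;*

*(b) $\|E\|_\infty\le(1+\xi)\gamma'$, where $\gamma'=\cosh v/\cosh(v+d)$;*

*(c) $\|b-(I-E)x\|_\infty\ge e^{-dt}/(1+\xi)$ for all $x\in\operatorname{span}\{z_1,\dots,z_t\}$.*

*Proof.* Define the weights

$$m_0=\frac t\xi\,\frac{e^{2vt}}{1-e^{-d}},\qquad m_j=\frac t\xi\,e^{2v(t-j)}\quad(1\le j\le t).$$

Let $R$ be the matrix indexed by $0,\dots,t$ whose nonzero entries are

$$R_{j,j-1}=\frac{e^v}{2\cosh v}\ \ (1\le j\le t),\qquad R_{j,j+1}=\frac{e^{-v}}{2\cosh v}\ \ (1\le j<t),$$

$$R_{01}=\frac{(1-e^{-d})e^{-v}}{2\cosh v},\qquad R_{00}=1-R_{01}.$$

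It is nonnegative, its row sums are at most one, and $m_jR_{jl}=m_lR_{lj}$. With $h_j=e^{(2v+d)j}$, substitution gives

$$\gamma'(Rh)_j=h_j\quad(0\le j<t),\qquad \sum_{j=0}^tm_jh_j=m_0e^{dt}.\tag{B1}$$

For $j=0$, the first identity uses $(1-e^{-d})(e^{v+d}-e^{-v})=2\cosh(v+d)-2\cosh v$.

Partition the coordinates into blocks $S_0,\dots,S_t$ with $|S_j|=\lceil m_j\rceil+t$. Since $m_j\ge t/\xi$, we have $|S_j|\le(1+\xi)^2m_j$. Summing and using $1/(1-e^{-d})\le1+1/d$ gives the bound on $n_0$.

Let $b=\sigma_0$ be the indicator vector of $S_0$. For $j\ge1$, let $\sigma_j$ be the lexicographically largest point of the polytope

$$\{\sigma:\ \operatorname{supp}\sigma\subseteq S_j,\ \|\sigma\|_\infty\le1,\ \sigma\perp z_1,\dots,z_j\}.$$

This point is a vertex, so at least $|S_j|-j\ge m_j$ of its entries are $\pm1$. The vectors $q_j=\sigma_j/\|\sigma_j\|_2$, $0\le j\le t$, are therefore orthonormal and satisfy

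$$\|q_j\|_\infty\le m_j^{-1/2},\qquad \|q_j\|_1\le(1+\xi)\,m_j^{1/2}.\tag{B2}$$

Define the symmetric matrix

$$E=\gamma'\sum_{j,l}\sqrt{m_j/m_l}\;R_{jl}\,q_jq_l^\top .$$

Since $q_l\perp z_i$ for $l\ge i$ and $R$ is tridiagonal, $Ez_i$ involves only $q_0,\dots,q_i$. This proves (a). By (B2), an absolute row sum in block $j$ is at most $\gamma'(1+\xi)\sum_lR_{jl}$, which proves (b).

For (c), let $u=\sum_j\sqrt{m_j}\,h_jq_j$. By (B1), $(I-E)u$ is a multiple of $q_t$, and hence orthogonal to $x$. Thus

$$u^\top\bigl(b-(I-E)x\bigr)=u^\top b\ge m_0.$$

Finally, (B1) and (B2) give $\|u\|_1\le(1+\xi)m_0e^{dt}$, and (c) follows from Hölder's inequality. $\square$

**Proof of Theorem 3.1.** The upper bound follows from Theorem 2.2 and (5). For the lower bound, fix $\delta\in(0,1)$ and apply Lemma B.1 with

$$t=\lfloor(1-\delta)t_*\rfloor,\qquad v=\nu/t_*,\qquad d=(1+\delta)\ell/t_*,\qquad \xi=\delta\rho .$$

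By (4), the numbers $t$, $1/d$ and $1/\xi$ are at most $n^{o(1)}$. Also $e^{2vt}\le n^{1-\delta}$. Hence $n_0\le n$ for large $n$. We pad $E$ and $b$ with zeros and apply the rule to the first $n_0$ coordinates of each vector.

Since $d=(1+\delta)(w-v)$ and $\tanh$ is increasing, (3) gives

$$\ln(1/\gamma')=\int_v^{v+d}\tanh y\,dy\ge(1+\delta)\rho.$$

Therefore $(1+\xi)\gamma'\le\gamma$, and $H=I-E$ belongs to $\mathcal G$.

Consider a deterministic method with queries $z_1,\dots,z_{t-1}$, and call its output $z_t$. By (a), the queries can be answered as they arrive, consistently with the final $H$. By (c), the relative residual is at least

$$e^{-dt-\xi}\ge\eta\,e^{\delta^2\ell-\delta\rho}.$$

This exceeds $\eta$ for large $n$, since $\ell\ge\ln2$ and $\rho\to0$. Thus $N(\mathcal G)\ge t$. As $\delta$ is arbitrary and $t_*\to\infty$, the lower bound follows.

To prove (6), note that (3) and the concavity of $\tanh$ give $\rho\ge\frac12(w-v)\tanh w$. Since $w-v=w\ell/(\nu+\ell)$ and $\rho\sim2/\kappa$,

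$$w\tanh w\le2\rho\,(1+\nu/\ell)\to0.$$

So $v<w\to0$, and (3) becomes

$$\rho\sim\frac{w^2-v^2}2=\frac{\ell(2\nu+\ell)}{2t_*^2}.$$

This is (6), because $2\nu+\ell=\ln(n/\eta)$. $\square$

### B.2 Independent Copies

We show that a random matrix imitates the oracle of Lemma B.1 with positive probability. We then use a direct product argument of the kind known for decision trees [13].

**Proof of Theorem 3.2.** Let $t=\lceil\ell/\rho\rceil-1$, so that $\gamma^t>\eta$. In view of (5), we may assume $t\ge1$, and we must show that $t-1$ products do not suffice.

Choose $d>\rho$ and $\xi>0$ with $(1+\xi)e^{-d}<\gamma$ and $e^{-dt}>(1+\xi)\eta$. As $v\to\infty$, the number $\gamma'$ in Lemma B.1 tends to $e^{-d}$. Fix $v$ so that $(1+\xi)\gamma'<\gamma$, and let $n_0$, $b$ and $E$ be given by the lemma.

There is a $\tau>0$, independent of the $z_i$, such that every symmetric $G$ with $\|G-E\|_\infty\le\tau$ has the following property:

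$$\|G\|_\infty\le\gamma,\ \text{ and no }x\in\operatorname{span}\{z_1,\dots,z_t\}\text{ satisfies (1) for }H=I-G.\tag{B3}$$

The first part follows from (b). An $x$ satisfying (1) would have $\|x\|_\infty\le2/(1-\gamma)$. Its residual for $I-E$ would then be at most $\eta+2\tau/(1-\gamma)$, which contradicts (c) for small $\tau$.

*One copy.* Let $G$ be symmetric of order $n_0$, with independent centered Gaussian entries of variance one above the diagonal and two on it. Suppose that $G$ is queried at adaptively chosen orthonormal vectors $z_1,\dots,z_{n_0}$, the first $t$ of which define $E$. Let $\Pi_i$ project onto the orthogonal complement of $z_1,\dots,z_{i-1}$. Call step $i$ *close* if

$$\|\Pi_i(G-E)z_i\|_2\le\tau/(2n_0).$$

By (a) and (b), $Ez_i$ is determined before the $i$th answer and has norm at most one. By orthogonal invariance, the conditional law of $\Pi_iGz_i$ given the past is centered Gaussian with covariance $\Pi_i+z_iz_i^\top$. Each step is therefore close with conditional probability at least some $p=p(n_0,\tau)>0$.

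If all steps are close, symmetry gives $\|G-E\|_F^2\le2n_0\,\tau^2/(2n_0)^2$. Then $\|G-E\|_\infty\le\sqrt{n_0}\,\|G-E\|_F\le\tau$, and (B3) holds.

Now condition the law of $G$ on $\|G\|_\infty\le\gamma$. After any history of close steps, the next step is close with probability at least $p^{n_0}$. To see this, complete the queries by a fixed rule. Under the original law, all remaining steps are close with probability at least $p^{n_0}$. That event implies $\|G\|_\infty\le\gamma$, so conditioning can only increase its probability.

*Many copies.* Let $M=\lfloor n/n_0\rfloor$, and draw $G_1,\dots,G_M$ independently from the conditioned law. Let $H\in\mathcal G$ have diagonal blocks $I-G_1,\dots,I-G_M$, padded with an identity block. The right-hand side consists of $M$ copies of $b$, padded with zeros.

Fix the random choices of a method that uses $t-1$ products, and treat its output as query number $t$. In each block, orthonormalize the queries as they arrive, inserting a new direction when one is dependent, and continue to a full basis. The answers to these vectors determine the answers to the original queries.

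Each query is a function of earlier answers, so conditioning on a history imposes separate linear equations on each $G_l$. The blocks therefore remain conditionally independent. At every step, each block that has been close so far stays close with probability at least $p^{n_0}$.

The number of blocks that are close at all $n_0$ steps thus stochastically dominates a binomial variable with parameters $M$ and $p^{n_0^2}$. By (B3), one such block makes the output fail. The success probability, averaged over $H$, is at most $(1-p^{n_0^2})^M$, which is below $1/2$ for large $n$. $\square$

### B.3 A Small Hard Block

The next proof uses the reduction of adaptive queries to a block Krylov space, due to Chewi et al. [4]; see also [5, 14] for linear systems. We include the form of the argument that we need.

**Proof of Theorem 3.3.** Let $\cosh\theta=1/\gamma$. Then $e^\theta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ and $\theta\sim2/\sqrt\kappa$. After $t$ steps, the energy norm of the CG error is at most $2e^{-\theta t}$ times its initial value [11, Chapter 5]. Hence

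$$\|b-Hx_t\|_\infty\le2\sqrt{\kappa n}\,e^{-\theta t}\|b\|_\infty,$$

and $N_{\rm CG}(\mathcal S)\le(1+o(1))(\nu+\ell)/\theta$.

For the lower bound, fix $\delta\in(0,1)$ and set

$$t=\lfloor(1-\delta)(\nu+\ell)/\theta\rfloor,\qquad m=2t^3,\qquad K=tm=n^{o(1)}.$$

Split the coordinates into a large block of size $n-K$ and a small block of size $K$. Let $b$ be the indicator of the large block, $q=b/\|b\|_2$, and $e$ a coordinate vector of the small block.

Let $J$ be the $t\times t$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/2$. Fix a unit vector $f_0\in\mathbb R^m$. Let $V:\mathbb R^K\to\mathbb R^{t\times m}$ be a uniformly random linear isometry subject to $Ve=e_1f_0^\top$. Define $By=V^{-1}(J\,Vy)$ on the small block, and $B=0$ elsewhere. Put

$$H=I-\gamma\bigl(\tfrac12qe^\top+\tfrac12eq^\top+B\bigr).$$

The matrix in parentheses is orthogonally similar to a direct sum of a zero matrix and matrices of the same form as $J$. Its norm is at most one, so $H\in\mathcal S$.

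Fix the random choices of a method with $t-2$ products. We reveal $V$ gradually, using independent standard Gaussian matrices $\Xi_1,\dots,\Xi_{t-1}\in\mathbb R^{t\times m}$.

- When the small-block part of a query or of the output has a component outside the revealed domain, its direction is mapped to the normalized projection of the next $\Xi_i$ onto the complement of the revealed range.
- When $V^{-1}$ is needed in a new direction, its value is drawn uniformly from the unit vectors orthogonal to the revealed domain.

At the end we complete $V$ uniformly. By invariance of Haar measure, this generates the correct law.

Let $W\subset\mathbb R^m$ be the span of the rows of all the $\Xi_i$. By induction, after $i$ products every matrix in the revealed range has all rows beyond the first $i+1$ in $W$. Indeed, adjoining a $\Xi_l$ preserves this property, and multiplication by $J$ advances it by one row. Hence the last row of $Vx'$ lies in $W$, where $x'$ is the small-block part of the output.

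Let $f_1$ be the projection of $f_0$ onto $W^\perp$. Since $W$ has a rotation invariant law and dimension at most $t^2$, we have $\mathbb E(1-\|f_1\|_2^2)\le t^2/m$. By Markov's inequality, $\|f_1\|_2^2\ge1/2$ with probability at least $1-1/t$.

Suppose that this event occurs and that $r=b-Hx$ satisfies (1). Then $|q^\top r|\le\frac12\sqrt{n-K}$, and the small-block part $r'$ has $\|r'\|_2\le\eta\sqrt K$. The span of $q$ and the small block is invariant under $H$. Also $q^\top H^{-1}q\ge1/(q^\top Hq)=1$ and $\|H^{-1}\|_2\le\kappa$. Therefore, for large $n$,

$$q^\top x=q^\top H^{-1}(b-r)\ge\tfrac12\sqrt{n-K}-\kappa\sqrt K\ge\tfrac14\sqrt n .$$

Let $s_j=\sinh j\theta$ for $1\le j\le t$. Then $(I-\gamma J)s$ is a multiple of $e_t$, so $(I-\gamma J)sf_1^\top$ is orthogonal to $Vx'$. Since $r'=\frac\gamma2(q^\top x)e-(I-\gamma B)x'$, we obtain

$$\tfrac12(q^\top x)\tanh\theta\,\|f_1\|_2^2=\langle sf_1^\top,Vr'\rangle\le\sqrt t\,e^{\theta t}\,\|f_1\|_2\,\eta\sqrt K .$$

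Taking logarithms gives $\theta t\ge\nu+\ell-o(\nu)$, which contradicts the choice of $t$. The method therefore succeeds with probability at most $1/t$, averaged over $V$. Hence $N_{\rm ran}(\mathcal S)\ge t-1$ for large $n$, and $\delta$ is arbitrary. $\square$

### B.4 An Example for Conjugate Gradients

**Proof of Theorem 4.1.** Since $\mathcal G\subset\mathcal S$, only the lower bound needs proof. Put $\lambda=1-\gamma$, $L=1+\gamma$, and

$$y(z)=\frac{L-2z}{L-2\lambda},\qquad \cosh\vartheta=y(0)=-y(L)=\frac\kappa{\kappa-2}.$$

Then $\vartheta\sim2/\sqrt\kappa$. Fix $\delta\in(0,1)$ and let $t=\lfloor(1-\delta)(\nu+\ell)/\vartheta\rfloor$, which is $n^{o(1)}$.

For $z\in[\lambda,L]$, the block

$$C(z)=\begin{pmatrix}1&z-1\\z-1&1\end{pmatrix}$$

satisfies $\|I-C(z)\|_\infty\le\gamma$ and has the eigenvector $(1,1)$ with eigenvalue $z$. We build $H$ and $b$ from the following blocks:

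- For each of the $t+1$ zeros $z$ of $T_{t+1}(y(z))$, all of which lie in $(\lambda,L-\lambda)$, take $\lfloor(n-2)/(2t+2)\rfloor$ copies of $C(z)$, with right-hand side $(1,1)$.
- Take one block $C(L)$, with right-hand side $(2\eta,2\eta)$.
- Fill the remaining coordinates with an identity block and a zero right-hand side.

Then $H\in\mathcal G$ and $\|b\|_\infty=1$. For large $n$, the blocks of the first kind occupy at least $n/2$ coordinates.

For $i\le t$, the CG residual is $p_i(H)b$, where $p_i(0)=1$ and $\deg p_i\le i$. It is orthogonal to $g(H)b$ for every polynomial $g$ of degree less than $i$. Write $p_i(z)=\sum_{j\le i}a_jT_j(y(z))$.

By discrete Chebyshev orthogonality, the vectors $T_j(y(H))b$, $0\le j\le t$, restricted to the blocks of the first kind, are orthogonal with squared norms $n_j\ge n/4$. For $j<i$, the CG orthogonality condition therefore reads

$$a_jn_j+8\eta^2p_i(L)(-1)^j\cosh j\vartheta=0,$$

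so that $|a_j|\le32\eta^2|p_i(L)|\cosh(j\vartheta)/n$. The term $j=i$ cancels in $p_i(0)-(-1)^ip_i(L)$. Consequently

$$1\le|p_i(L)|+2\sum_{j<i}|a_j|\cosh j\vartheta\le|p_i(L)|\Bigl(1+\frac{64\,t\,\eta^2e^{2t\vartheta}}n\Bigr).$$

By the choice of $t$, we have $\eta^2e^{2t\vartheta}/n\le n^{-\delta}$. For large $n$ it follows that $|p_i(L)|>1/2$ for every $i\le t$. The residual entries in the block $C(L)$ then have magnitude $2\eta|p_i(L)|>\eta$, so none of these iterates satisfies (1).

Thus $N_{\rm CG}(\mathcal G)>t$. Letting $\delta\to0$ and comparing with Theorem 3.3 completes the proof. $\square$
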